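# A short proof of the bound on the probability of point separation in Hilbert space logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kazakevičiūtė and Olivo (2017) bounded the probability of point separation in logistic regression with a Hilbert space-valued covariate of full rank. I prove a sharper bound under the same assumptions by one induction on the sample size, without using their finite set of candidate hyperplanes.

*Keywords:* Point separation; Logistic regression; Functional data analysis; Binomial distribution

## 1. Introduction

Albert and Anderson (1984) showed that the maximum-likelihood estimate in logistic regression exists and is unique exactly when no hyperplane separates the two groups of sample points, even weakly. When the labels are fair coin tosses and the points are in general position, the probability of separation is given by the formula of Wendel (1962) and Cover (1965). It comes from a counting recursion, going back to Schläfli, in which the points are added one at a time. Kabluchko and Tarasov (2026) recently gave another proof by a deformation argument.

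Other tools have been used when the labels depend on the covariates. For Gaussian covariates, Candès and Sur (2020) found a phase transition by conic geometry, and Kuchelmeister (2024) obtained finite-sample bounds. One of these, for labels flipped with constant probability, reduces to Cover's formula in the fair case. Hayakawa et al. (2023, Proposition 10 and Lemma 12) bounded the probability of strict separation for arbitrary distributions in terms of the Tukey depth. They decompose the event according to the face of the convex hull nearest to the origin, and then use a smoothing argument.

For Hilbert space-valued covariates, Kazakevičiūtė and Olivo (2017) first reduced separability in dimension $k$ to a finite list of hyperplanes defined by determinants (their Theorem 1). From this they derived their main probabilistic result (their Theorem 2): under a full rank assumption, $n\ge k$ observations are separable with probability at most $2\binom{n}{k-1}q^{n-k+1}$, where $q<1$ is independent of $n$ and $k$.

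The contribution of this note is a direct proof of that bound, with the same assumptions and a stronger conclusion. Its one geometric step is that a segment joining the two sides of a hyperplane meets the hyperplane. This step is borrowed from the recursion of Schläfli, Wendel and Cover. What I add is to run the recursion on probabilities, with unequal weights that depend on the covariate, and over all subspaces at once. For completeness, I also prove the finite criterion by a standard argument, under a spanning condition that its original statement omits and needs. The proof of the bound does not use this criterion. All proofs are in Appendix A.

## 2. Logistic model in a Hilbert space

Let $E$ be a real separable Hilbert space. Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random pair $(X,Y)\in E\times\{-1,1\}$ such that, for some $\theta_0\in E$,

$$\mathsf P(Y=1\mid X)=p_{\theta_0}(X),\qquad p_\theta(x)=\frac1{1+\mathrm e^{-\langle\theta,x\rangle}}.$$

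The logistic estimate maximizes the likelihood of the first $n$ labels over a fixed subspace $E_k\subset E$ of dimension $k\ge1$. Put

$$r(x)=\max\{p_{\theta_0}(x),\,1-p_{\theta_0}(x)\},\qquad q=\mathsf E\,r(X). \tag{1}$$

Since $1/2\le r(x)<1$ for every $x$, we have $1/2\le q<1$. The number $1-q$ is the error probability of the Bayes classifier, and it involves neither $n$ nor $k$.

## 3. Separability in a subspace

A vector $a\ne0$ *separates* the points $(x_1,y_1),\dots,(x_n,y_n)\in E\times\{-1,1\}$ if

$$y_i\langle a,x_i\rangle\ge0,\qquad i=1,\dots,n. \tag{2}$$

For a finite-dimensional subspace $L\subset E$, call the points *$L$-separable* if some nonzero $a\in L$ separates them. Projecting the $x_i$ orthogonally onto $L$ does not change (2) for $a\in L$. Hence $E_k$-separability is exactly the *$k$-separability* of Kazakevičiūtė and Olivo (2017).

The reason for allowing an arbitrary $L$ is that the induction passes from $L$ to $L\cap x^\perp$, where $x^\perp=\{a\in E\mid\langle a,x\rangle=0\}$.

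**Lemma 1.** *Suppose that no nonzero vector of $L$ is orthogonal to all of $x_1,\dots,x_{n-1}$. If the $n$ points are $L$-separable both with $y_n=1$ and with $y_n=-1$, then the first $n-1$ points are $(L\cap x_n^\perp)$-separable.*

## 4. Finite criterion for separability

This section is not needed for Section 5. Let $X_i^{(k)}$ be the orthogonal projection of $X_i$ onto $E_k$, and compute determinants in a fixed orthonormal basis of $E_k$. For distinct indices $i_1,\dots,i_{k-1}\le n$, define $Z_{i_1\dots i_{k-1}}\in E_k$ by

$$\langle Z_{i_1\dots i_{k-1}},x\rangle=\det[X_{i_1}^{(k)},\dots,X_{i_{k-1}}^{(k)},x],\qquad x\in E_k.$$

This vector is orthogonal to the $k-1$ chosen projections, and it is nonzero exactly when they are linearly independent. Let $S$ be the set of all vectors $\pm Z_{i_1\dots i_{k-1}}$.

**Theorem 1.** *Let $n\ge k$, and suppose that $X_1^{(k)},\dots,X_n^{(k)}$ span a space of dimension at least $k-1$. Then the sample is $k$-separable exactly when $S$ contains a separating vector.*

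**Remark 1.** The original statement has no spanning condition, but it is false whenever the condition fails. In that case $S=\{0\}$, while any nonzero vector of $E_k$ orthogonal to all the projections separates the sample. Under assumption (FR) below, the condition holds almost surely, by (A.1).

## 5. Probability of separation

Let $q_{kn}$ be the probability that $(X_1,Y_1),\dots,(X_n,Y_n)$ is $k$-separable. The only assumption on $X$ is the full rank condition of Kazakevičiūtė and Olivo (2017):

**(FR)** For every nonzero $a\in E$, $\ \mathsf P(\langle a,X\rangle=0)=0$.

Let $B_m$ be the number of successes in $m$ independent trials with success probability $1-q$, so that $B_0=0$.

**Theorem 2.** *Assume (FR), and let $q<1$ be given by (1). For all $n\ge k\ge1$,*

$$q_{kn}\;\le\;\mathsf P(B_{n-1}<k)\;\le\;\binom{n-1}{k-1}q^{n-k}\;\le\;2\binom{n}{k-1}q^{n-k+1}. \tag{3}$$

*If $\theta_0=0$, the first inequality is an equality.*

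The last expression in (3) is the original bound, and the equality case is the formula of Wendel and Cover. The first inequality also enlarges the range of dimensions for which separation is unlikely.

**Corollary 2.1.** *Assume (FR). If $\limsup_n k_n/n<1-q$, and in particular if $k_n/n\to0$, then $q_{k_nn}\to0$.*

## 6. Discussion

A proof through candidate hyperplanes must show that a separating hyperplane can be moved until it passes through $k-1$ sample points. It must then construct the normals of these hyperplanes, check that they are almost surely nonzero, and sum over them. The proof given here needs no extremal hyperplane and no determinants. It looks at the last label only, and the resulting recursion is that of the binomial distribution. This comparison is with the route set out in the main text of Kazakevičiūtė and Olivo (2017); I have not seen their supplementary file.

The logistic form of $p_{\theta_0}$ is used only to ensure that $q<1$. Under (FR), the inequalities (3) therefore hold for any binary regression model, with $1-q$ its Bayes error. Corollary 2.1 shows that, under (FR), the estimate exists with probability tending to one even when $k_n$ is a sufficiently small fixed fraction of $n$. It says nothing about consistency, for which see Kazakevičiūtė and Olivo (2018).

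## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $a,b\in L$ separate the points with $y_n=1$ and $y_n=-1$, respectively. Then $\langle a,x_n\rangle\ge0\ge\langle b,x_n\rangle$, so some $c$ on the segment $[a,b]$ is orthogonal to $x_n$. The first $n-1$ inequalities in (2) hold at $a$ and $b$, and hence at $c$. By assumption, the sum of their left-hand sides is positive at $a$ and $b$, and hence at $c$. Thus $c\ne0$. ∎

### A.2. Proof of Theorem 1

This is the usual argument for finding an extreme ray of a polyhedral cone (see, e.g., Schrijver, 1986, Chapter 8). A separating vector in $S$ makes the sample $k$-separable by definition. Conversely, let the sample be $k$-separable, and write $x_i=X_i^{(k)}$. If the $x_i$ span a space of dimension $k-1$, then any $k-1$ independent ones give a nonzero $Z$ orthogonal to all of them, and this $Z$ separates.

Now let the $x_i$ span $E_k$. Choose a separating $a\in E_k$ for which $J=\{i\mid\langle a,x_i\rangle=0\}$ is as large as possible. Suppose that the $x_i$, $i\in J$, span a space of dimension less than $k-1$. Then some nonzero $b\in E_k$ is orthogonal to them and to $a$. Replacing $b$ by $-b$ if necessary, we have $Y_i\langle b,x_i\rangle<0$ for some $i$. So there is a largest $t\ge0$ for which $a+tb$ satisfies (2). This vector is nonzero, and it is orthogonal to $x_i$ for all $i\in J$ and for at least one further index. This contradicts the choice of $a$.

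Hence $a$ is orthogonal to $k-1$ independent $x_i$, and so it is a positive multiple of a vector in $S$. ∎

### A.3. Proof of Theorem 2

Let $L\subset E$ be any subspace of finite dimension $k\ge0$. By (FR), intersecting a fixed nonzero finite-dimensional subspace with $X_i^\perp$ almost surely lowers its dimension by one. Applying this to $X_1,\dots,X_k$ in turn, each time conditionally on the preceding ones, gives

$$L\cap X_1^\perp\cap\dots\cap X_k^\perp=\{0\}\quad\text{almost surely.} \tag{A.1}$$

Let $A_n(L)$ be the event that the first $n$ observations are $L$-separable. We show by induction on $n\ge1$, for all $L$ at once, that

$$\mathsf P(A_n(L))\le\mathsf P(B_{n-1}<k). \tag{A.2}$$

If $k=0$, both sides are $0$. If $n\le k$, the right-hand side is $1$. These cases cover $n=1$. So let $n>k\ge1$, and put

$$A=A_{n-1}(L),\qquad A'=A_{n-1}(L\cap X_n^\perp)\subset A.$$

(All these events are measurable: the unit sphere of $L$ is compact, so each corresponds to a closed set of samples.)

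Condition on the first $n-1$ observations and on $X_n$. Outside $A$, neither value of $Y_n$ makes the sample $L$-separable. On $A\setminus A'$, almost surely at most one value does, by (A.1) and Lemma 1, and that value has conditional probability at most $r(X_n)$. On $A'$, bound the conditional probability by $1$. Therefore

$$\mathsf P(A_n(L))\le\mathsf E\big[r(X_n)\mathbf 1_A+(1-r(X_n))\mathbf 1_{A'}\big]. \tag{A.3}$$

The first $n-1$ observations are independent of $X_n$, and $L\cap X_n^\perp$ almost surely has dimension $k-1$. Given $X_n$, the induction hypothesis thus applies to both $A$ and $A'$, and

$$\mathsf P(A_n(L))\le q\,\mathsf P(B_{n-2}<k)+(1-q)\,\mathsf P(B_{n-2}<k-1)=\mathsf P(B_{n-1}<k).$$

This proves (A.2). Taking $L=E_k$ gives the first inequality in (3).

If $B_{n-1}<k$, then some $n-k$ of the $n-1$ trials all fail. There are $\binom{n-1}{k-1}$ ways to choose them, which gives the second inequality. The third follows from $\binom{n-1}{k-1}\le\binom n{k-1}$ and $1\le2q$.

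*Equality for $\theta_0=0$.* If $1\le n\le k$, some nonzero $a\in L$ is orthogonal to $X_1,\dots,X_{n-1}$, and $a$ or $-a$ separates. So the initial cases of (A.2) are equalities. In the induction step, both values of $Y_n$ give separability on $A'$, and at least one does on $A$. Each value has conditional probability $r(X_n)=1/2$. Hence (A.3) is an equality, and by induction so is (A.2). ∎

### A.4. Proof of Corollary 2.1

Choose $c$ with $\limsup_n k_n/n<c<1-q$. For large $n$, Theorem 2 gives $q_{k_nn}\le\mathsf P(B_{n-1}/n<c)$. This tends to $0$ by the law of large numbers. ∎
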